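# The Price of a Prior Barrier: Sharp Predictive Risk for Bayesian Supervised Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) model supervised fine-tuning (SFT) as Bayesian updating over concepts, and bound its predictive risk by the posterior mass left on competing concepts. We show that the posterior predictive can be far more accurate than posterior concentration suggests. Let $b$ be the log inverse prior mass of the target and $H$ the entropy of the concept space. With bounded likelihood ratios, contraction theory gives risk of order $(b+H)/n$ from $n$ instructions. We prove that the worst-case expected risk has order $(b+\sqrt{bH})/n$, and that the leading constant tends to one for large barriers and likelihood ratios near one. We also determine, up to universal constants, how the expected risk depends on the likelihood-ratio bound, which may be infinite. Finally, we prove a high-probability bound at every sample size, without identifiability, and match it from below in an explicit parameter range.

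## 1 Introduction

SFT starts from a pretrained model that supports some concepts much more strongly than others. Wang et al. [1] describe this imbalance by a *prior barrier*. They prove that the posterior leaves the competing concepts once the accumulated evidence exceeds the barrier, and they deduce a predictive risk bound.

This route has a built-in limit. A prior spread over $e^H$ competitors can keep most of the posterior on concepts at divergence of order $H/n$ from the target, even when the target has constant prior mass. A risk bound obtained from posterior concentration must then pay $H/n$, for head and tail concepts alike. Prediction, however, averages over the competitors, and their errors can cancel.

This leaves two questions. **C1. Upper bound.** How much cancellation does the ordinary posterior guarantee? **C2. Optimality.** How much does a prior barrier cost in the worst case?

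For **C1**, we combine a leave-one-out identity with a change of measure whose variance is controlled by posterior concentration. With bounded likelihood ratios, this replaces $H$ by the geometric mean $\sqrt{bH}$. Theorem 2 gives the general bound, in expectation and in probability, with no tempering and no averaging over sample sizes.

For **C2**, we construct concept spaces in which one of many competitors occasionally captures the posterior. Theorem 3 shows that the expected-risk bound has the right joint dependence on barrier, entropy and likelihood ratio. It also matches the high-probability bound outside one corner of the parameter space, which we leave open.

## 2 Preliminary

**Notations.** Each concept $\theta\in\Theta$ specifies a conditional density $P_\theta(y\mid x)$, and instructions have law $P_X$. We also write $P_\theta$ for the joint law of $z=(x,y)$. The target is $\theta^\star$, its law is $P^\star$, and the pretrained prior is $\Pi$. Put
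$$f_\theta(z)=\frac{P_\theta(y\mid x)}{P_{\theta^\star}(y\mid x)},\qquad K(\theta)=\mathrm{KL}(P^\star\Vert P_\theta).$$

**Supervised fine-tuning.** Given i.i.d. examples $z_1,z_2,\ldots$ from $P^\star$, define
$$\Lambda_k(\theta)=\prod_{i\le k}f_\theta(z_i),\qquad Z_k=\int\Lambda_k\,d\Pi,\qquad q_k(d\theta)=\frac{\Lambda_k(\theta)}{Z_k}\Pi(d\theta).$$
As in [1], the posterior predictive and its excess log-loss are
$$\widehat P_n=\int P_\theta\,q_n(d\theta),\qquad \mathcal E_n=\mathrm{KL}(P^\star\Vert\widehat P_n).$$

**Problem definition.** We seek the best bound on $\mathcal E_n$ in terms of prior support and the size of $\Theta$. The main result of [1] states that, with probability at least $1-\eta$,
$$\mathcal E_n\le\alpha(r)+M_r\min\Big\{1,\frac{e^{B(r)-n\epsilon(r)/8}}{m(r)}\Big\}\quad\text{if}\quad n\ge\frac{8M_r^2}{\epsilon(r)^2}\log\frac{\mathcal N_r}{\eta}.\tag{1}$$
Here $A_r=\{\|\theta-\theta^\star\|\ge r\}$ is the set of competitors, $\pi$ is the prior density, $B(r)=\sup_{A_r}\log(\pi/\pi(\theta^\star))$, and $\epsilon(r)=\inf_{A_r}K>0$. The constant $M_r$ bounds $|\log f_\theta|$ on $A_r$, and $\alpha(r)$ bounds $K$ outside $A_r$. Finally, $m(r)$ is a normalized local prior mass and $\mathcal N_r$ is a covering number of $A_r$.

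## 3 Theoretical Analysis

We first record what posterior concentration provides. We then state the predictive risk bound and its consequences.

**Barrier and entropy.** Fix $n\ge1$. We measure the barrier by prior mass. This plays the role of $B(r)+\log(1/m(r))$ in (1).

**Definition 1 (Total barrier).** The total barrier is at most $b$ if there are $U\subseteq\Theta$ and $s_0\ge0$ such that $f_\theta\ge e^{-s_0}$ for all $\theta\in U$, and $\log(1/\Pi(U))+(n+1)s_0\le b$.

**Definition 2 (Concept entropy).** The entropy is at most $H$ if there are $s\ge0$ and a partition of $\Theta$ into $N$ cells such that $f_\theta\le e^sf_{\theta'}$ whenever $\theta,\theta'$ share a cell, and $\log N+2(n+1)s\le H$.

For finite $\Theta$, we may take $b=\log(1/\Pi(\theta^\star))$ and $H=\log|\Theta|$. Throughout this section, $b,H\ge1$ satisfy these definitions, and
$$f_\theta\ge e^{-M}\quad\text{for all }\theta,\qquad M\in[1,\infty].$$
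The value $M=\infty$ imposes no restriction. We write $\ell=\log(1/\eta)$.

**Theorem 1 (Posterior Concentration).** If $M<\infty$, then with probability at least $1-\eta$, for all $\epsilon>0$,
$$q_n(K\ge\epsilon)\le\exp\Big(b+4(M+1)(H+\ell)-\tfrac34n\epsilon\Big).$$

*Proof.* See Appendix A.2.

The entropy cost in the sample size is now of order $M/\epsilon$, against $M^2/\epsilon^2$ in (1). This step uses the classical fractional-moment method [4, 5], and we include it as a baseline. Our main result is the next theorem. Define
$$\boxed{\ \Psi(\eta)=b+(H+\ell)\min\left\{M,\ b+\ell,\ \log\left(1+\frac1\eta\sqrt{\frac{e^Mb}{H+\ell}}\right)\right\}.\ }$$

**Theorem 2 (Predictive Risk Bound).** For every $n\ge1$:

**(a)** For every $\eta\in(0,1)$, with probability at least $1-\eta$, we have $\mathcal E_n\le80\,\Psi(\eta)/n$.

**(b)** $\mathbb E\,\mathcal E_n\le80\,\Psi(1)/n$.

**(c)** Suppose $|\Theta|\le e^H$, $\Pi(\theta^\star)\ge e^{-b}$, and $e^{-\kappa}P^\star\le P_\theta\le e^\kappa P^\star$ for all $\theta$, where $\kappa>0$. Then
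$$\mathbb E\,\mathcal E_n\le e^{3\kappa}\,\frac{b+\sqrt{bH}}{n+1}.$$

*Proof.* See Appendix A.3.

Standard contraction results, combined with the KL–Hellinger comparison, give order $M(b+H+\ell)/n$ [3–6]. Theorem 2 is never worse in order and can be much better. For constant $M$,
$$\Psi(\eta)\asymp b+\min\Big\{H+\ell,\ \frac{\sqrt{b(H+\ell)}}{\eta}\Big\},\qquad\Psi(1)\asymp b+\sqrt{bH}.$$
The bound also remains finite as $M\to\infty$. This matters for long responses, whose log-likelihood ratios can grow with their length.

**Corollary 1 (Head–Tail Supervision Gap).** For finite $\Theta$, we have $\mathbb E\,\mathcal E_n\le\delta$ whenever $n\ge80(b+e^{M/2}\sqrt{bH})/\delta$.

*Proof.* Use $\log(1+x)\le x$ in Theorem 2(b). ∎

For example, give $N\ge3$ concepts the Zipf prior $\Pi(j)\propto1/j$, and fix $M$. A target of rank $j$ then needs $O\big(\sqrt{\log N\cdot\log(j\log N)}/\delta\big)$ instructions. The standard bound gives order $(\log N)/\delta$ at every rank.

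The theorem also applies under the assumptions of [1], where $L_r$ denotes their Lipschitz constant.

**Corollary 2 (No Sample-Size Threshold).** Let $\rho=\min\{r/2,\,1/((n+1)L_r)\}$. Let $U$ be the open $\rho$-ball around $\theta^\star$, and let $N_\rho$ be the $\rho$-covering number of $A_r$. Set
$$b=1+\log\Big(1+\frac{\Pi(A_r)}{\Pi(U)}\Big),\qquad H=4+\log(1+N_\rho),\qquad M=\max\{M_r,1\}.$$
Under the assumptions of [1], for every $n$, with probability at least $1-\eta$,
$$\mathcal E_n\le\max\{\alpha(r),\ 80\,\Psi(\eta)/n\}.$$
This holds even if $\epsilon(r)=0$.

*Proof.* See Appendix A.4.

## 4 Hard Concept Spaces

Let $\mathcal M(b,H,M)$ be the class of finite models with $|\Theta|\le e^H$, $\Pi(\theta^\star)\ge e^{-b}$, and $e^{-M}P^\star\le P_\theta\le e^MP^\star$. Such models satisfy the assumptions of [1], with $\alpha(r)=0$ for small $r$. We use two constructions, each with a single instruction $x$.

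### 4.1 Suppressed tokens

The response lies in $\{0\}\cup([m]\times[N])$, and a concept is a vector $\theta\in\{0,\ldots,N\}^m$. For $\mu>0$ and $a\in(0,1)$, let
$$P_\theta((i,t))=\frac\mu n\,a^{\mathbf 1\{\theta_i=t\}},$$
with the remaining mass on the response $0$. The target is the zero vector. Under the prior, the $m$ coordinates, or *blocks*, are independent. Each is zero with probability $e^{-b_0}$ and is otherwise uniform on $[N]$.

### 4.2 Weakly biased tokens

The target is uniform on $\{\pm1\}^N$ and has prior mass $e^{-b}$. The remaining mass is divided equally among $N$ competitors, with $f_j(y)=1+t\sqrt{2/n}\,y_j$ for a parameter $t>0$.

### 4.3 Optimality

**Theorem 3 (Matching Lower Bounds).** There are universal constants $c,C_0>0$ such that the following statements hold for all $b,H\ge C_0$ and $3\le M<\infty$, whenever $n$ is sufficiently large in terms of the other parameters.

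**(a)** If $\eta\le1/C_0$ and $\eta^2H\le e^Mb^3$, some model in $\mathcal M(b,H,M)$ satisfies $\Pr\{\mathcal E_n\ge c\Psi(\eta)/n\}>\eta$.

**(b)** Some model in $\mathcal M(b,H,M)$ satisfies $\mathbb E\,\mathcal E_n\ge c\Psi(1)/n$.

**(c)** For every $\kappa>0$, some model in $\mathcal M(b,H,\kappa)$ satisfies
$$\mathbb E\,\mathcal E_n\ge(1-C_0b^{-1/5})\,\frac{b+\sqrt{bH}}n.$$

*Proof.* See Appendix A.5.

Since $\Psi$ is eventually constant in $M$, the lower bounds also cover $M=\infty$. Part (a) shows that the polynomial dependence on $1/\eta$ is necessary. For constant $M$ and $b\ll H$, the risk can have order $H/n$ with probability $\sqrt{b/H}$.

## 5 Related Work

The model and the prior-barrier question come from Wang et al. [1]. Posterior contraction under prior-mass and entropy conditions was developed by Ghosal, Ghosh and van der Vaart [3], Zhang [4], and Walker, Lijoi and Prünster [5]. Lemma 1 below is a version of the fractional-moment arguments in [4, 5]. Lemma 2 contains divergence comparisons of the kind proved by Wong and Shen [6]. Those works allow weaker notions of entropy than Definition 2, and local entropy can save logarithms in regular parametric models. We claim no improvement in that case.

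Entropy-free rates of order $b/n$ are known for modified procedures. Barron [2] averages the predictive over sample sizes, and Zhang [4] tempers the likelihood. Høgsgaard, Rebeschini and Wegel [7] prove optimal expected risk for exponential weights without averaging, but their temperature condition excludes ordinary Bayesian updating under log-loss.

The closest antecedents of our upper bound are [7] and Theorem 3.2 of [4]. We use the same classical leave-one-out reweighting identity as [7]. Zhang uses a change of measure to obtain a $\sqrt{b/n}$ bound for each fixed bounded test function. We apply that idea to the concept-dependent function $1/f_\theta$ and localize its variance.

Our hard instances are variants of Derrida's random energy model [8]. Barron, Schervish and Wasserman [9] and Zhang [4] gave earlier examples showing that prior mass alone does not control the posterior or the standard MDL estimator.

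## 6 Conclusion

In the Bayesian model of SFT, the worst-case expected predictive risk has order $\Psi(1)/n$ for large $n$. With bounded likelihood ratios this is $(b+\sqrt{bH})/n$, so a strongly supported concept pays only the square root of the entropy. The corresponding high-probability bound holds for all parameters. Whether it is optimal when $\eta^2H>e^Mb^3$ remains open.

## A Details of Theoretical Analysis

### A.1 Assumptions

Densities are jointly measurable, and all sets are measurable. Inequalities involving $f_\theta$ hold on a common set $\mathcal Z_0$ of $P^\star$-probability one, on which the target density is positive. A concept may place mass outside $\mathcal Z_0$, so in general $\mathbb Ef_\theta\le1$. Unmarked expectations are under the target.

Corollary 2 uses the following assumptions of [1]:

- $\Theta\subset\mathbb R^d$ is compact, and $\Pi$ has full support.
- On $A_r$, the map $\theta\mapsto\log f_\theta(z)$ is $L_r$-Lipschitz and bounded in absolute value by $M_r$.
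- $|\log f_\theta|\le L_r\|\theta-\theta^\star\|$ whenever $\|\theta-\theta^\star\|<r/2$.

Write $\langle\cdot\rangle_k$ for integration against $q_k$, and set
$$\hat f_n=\langle f_\theta\rangle_n,\qquad d_\beta(\theta)=1-\mathbb Ef_\theta^\beta,\qquad\varphi(x)=x-1-\log x.$$
Definition 1 gives
$$Z_k\ge e^{-b}\quad(k\le n+1),\qquad\hat f_n\ge e^{-b}/Z_n.\tag{2}$$
We also have $\mathbb EZ_k\le1$.

### A.2 Proof of Theorem 1

**Lemma 1.** Let $k\le n+1$ and $\beta\in(0,1)$. Suppose that $\beta\le1/2$, or that $s=0$ in Definition 2. With $\Gamma_\beta=\beta b+(1-\beta)H$,
$$\mathbb E\big[\langle e^{kd_\beta/\beta}\rangle_k^{\,\beta}\big]\le e^{\Gamma_\beta}.$$
Consequently, $k\,\mathbb E\langle d_\beta\rangle_k\le\Gamma_\beta$ and $\Pr\{k\langle d_\beta\rangle_k>\Gamma_\beta+t\}\le e^{-t}$.

*Proof.* Choose $\theta_j$ in each cell $\Theta_j$. On that cell, $\Lambda_k\le e^{ks}\Lambda_k(\theta_j)$ and $d_\beta\le d_\beta(\theta_j)+\beta s$. By (2),
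$$\langle e^{kd_\beta/\beta}\rangle_k\le e^{b+2ks}\sum_j\Pi(\Theta_j)\Lambda_k(\theta_j)e^{kd_\beta(\theta_j)/\beta}.$$
Raise this to the power $\beta$, use subadditivity, and note that $\mathbb E\Lambda_k^\beta=(1-d_\beta)^k\le e^{-kd_\beta}$. The expectation is at most
$$e^{\beta(b+2ks)}\sum_j\Pi(\Theta_j)^\beta\le e^{\beta(b+2ks)}N^{1-\beta}\le e^{\Gamma_\beta}.$$
The consequences follow from Jensen's and Markov's inequalities. ∎

For a probability law $Q$ with $P^\star\ll Q$, let $u=dP^\star/dQ$, $h^2=\mathbb E_Q(\sqrt u-1)^2$ and $\chi^2=\mathbb E_Q(u-1)^2$. Let $f=1/u$, which is defined $P^\star$-almost surely.

**Lemma 2.**

(i) If $f\ge e^{-m}$ with $m\ge0$, then $\beta(1-\beta)e^{-\beta m}\,\mathrm{KL}(P^\star\Vert Q)\le1-\mathbb Ef^\beta$.

(ii) $\mathrm{KL}(P^\star\Vert Q)\le3h^2\log(1+\chi^2/h^2)$, with the right side read as zero when $h=0$.

*Proof.* (i) Let $g_\beta(x)=1-x^\beta-\beta(1-x)$. Both $g_\beta$ and $\varphi$ vanish with their first derivatives at $1$, and $g_\beta''=\beta(1-\beta)x^\beta\varphi''$. Hence $g_\beta\ge\beta(1-\beta)e^{-\beta m}\varphi$ on $[e^{-m},\infty)$. The claim follows from
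$$\mathrm{KL}=\mathbb E\varphi(f)+(1-\mathbb Ef),\qquad1-\mathbb Ef^\beta=\mathbb Eg_\beta(f)+\beta(1-\mathbb Ef).$$

(ii) With $t=\sqrt u$, we have
$$u\log u-u+1\le(t-1)^2(2+2\log_+t).$$
For $t\le1$, this reads $2t^2\log t\le(3t-1)(t-1)$, and follows from $\log t\le2(t-1)/(t+1)$. For $t\ge1$, it reads $2(2t-1)\log t\le(3t-1)(t-1)$, and follows from $\log t\le(t^2-1)/(2t)$.

Bound $2\log_+t$ by $\log((t+1)^2)$, and apply Jensen's inequality under the probability measure $(t-1)^2dQ/h^2$. This gives $\mathrm{KL}\le h^2(2+\log(\chi^2/h^2))$. Finally, $\chi^2\ge h^2$, and $2+\log x\le3\log(1+x)$ for $x\ge1$. ∎

To prove Theorem 1, take $\beta=1/(4(M+1))$. Lemma 2(i) gives $d_\beta/\beta\ge3K/4$. By Lemma 1 and Markov's inequality, with probability at least $1-\eta$,
$$\langle e^{3nK/4}\rangle_n\le e^{b+(H+\ell)/\beta}.$$
Markov's inequality under $q_n$ completes the proof. ∎

### A.3 Proof of Theorem 2

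The next lemma captures the cancellation among competitors. Let $\chi_n^2$ and $h_n^2$ denote the divergences above for $Q=\widehat P_n$, and let $V(\theta)=\chi^2(P^\star\Vert P_\theta)$.

**Lemma 3.** Suppose $f_\theta\ge e^{-M}$ with $0<M<\infty$. Put $k=n+1$ and $\bar V=\mathbb E\langle V\rangle_k$. Then
$$k\,\mathbb E\chi_n^2\le\sqrt{2bk\bar V}+(e^M-1)b/3.$$

*Proof.* Let $\gamma=e^M-1$. The density $u_\theta=dP^\star/dP_\theta$ equals $1/f_\theta$ on $\mathcal Z_0$ and zero elsewhere. Under $P_\theta$, the variable $u_\theta-1$ has mean zero, variance $V(\theta)$, and upper bound $\gamma$. Bernstein's moment bound gives, for $0<t<3/\gamma$,
$$\mathbb E\big[f_\theta e^{t(1/f_\theta-1)}\big]\le\mathbb E_{P_\theta}e^{t(u_\theta-1)}\le e^{\psi(t)V(\theta)},\qquad\psi(t)=\frac{t^2}{2(1-\gamma t/3)}.$$
Define
$$T(\theta)=t\sum_{i\le k}\Big(\frac1{f_\theta(z_i)}-1\Big)-k\psi(t)V(\theta).$$
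By independence, $\mathbb E\int\Lambda_ke^T\,d\Pi\le1$. By (2), $\mathbb E\langle e^T\rangle_k\le e^b$, and therefore $\mathbb E\langle T\rangle_k\le b$.

The leave-one-out identity is
$$\Big\langle\frac1{f_\theta(z_k)}\Big\rangle_k=\frac{Z_n}{Z_k}=\frac1{\hat f_n(z_k)}.$$
Its expectation is $1+\mathbb E\chi_n^2$. By exchangeability, the same expectation is obtained with any $z_i$ in place of $z_k$ on the left. Thus
$$tk\,\mathbb E\chi_n^2\le b+k\psi(t)\bar V.$$
Writing $1/t=\gamma/3+x$ gives $k\,\mathbb E\chi_n^2\le\gamma b/3+bx+k\bar V/(2x)$. Take the infimum over $x>0$. ∎

Put $G=H+\ell$. For the expectation bound (b), read $\eta=1$ and $\ell=0$ below.

**Step 1: the first two entries of the minimum.** For $t\ge0$, let $m_t=\min\{M,b+t\}$ and $\beta=1/(m_t+2)$. With probability at least $1-2e^{-t}$, both $Z_n\le e^t$ and $n\langle d_\beta\rangle_n\le\beta b+H+t$ hold.

On this event, $\hat f_n\ge e^{-m_t}$ by (2). Concavity gives $1-\int\hat f_n^\beta\,dP^\star\le\langle d_\beta\rangle_n$. Since $e^{\beta m_t}/(1-\beta)=e^{1-2\beta}/(1-\beta)\le e$, Lemma 2(i) yields
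$$n\mathcal E_n\le e\,[\,b+(m_t+2)(H+t)\,].\tag{3}$$
At $t=\ell+\log2$, the right side is at most $8e(b+Gm_\ell)$.

For the expectation, (3) shows that $n\mathcal E_n$ is stochastically dominated by its right side evaluated at $t=S$, where $S-\log2$ is a standard exponential variable. Moreover,
$$(m_S+2)(H+S)\le m_0H(3+S)(1+S),\qquad\mathbb E[(3+S)(1+S)]<14.$$
In both (a) and (b), we therefore obtain the bound
$$40\,[\,b+G\min\{M,b+\ell\}\,]/n.\tag{4}$$
If $M=\infty$ or $b\ge G$, the third entry of the minimum is at least $M/2$, so (4) proves (a) and (b).

**Step 2: the third entry.** Assume $M<\infty$ and $b<G$, and let $v=\sqrt{e^Mb/G}$. Since $(u-1)^2\le4e^M(\sqrt u-1)^2$ on $[0,e^M]$, we have $V\le8e^Md_{1/2}$. Lemma 1 gives $k\bar V\le4e^M(b+H)\le8e^MG$. Hence Lemma 3 gives
$$n\,\mathbb E\chi_n^2\le4Gv+Gv^2/3.$$
By concavity, $h_n^2\le2\langle d_{1/2}\rangle_n$. Lemma 1 then shows that $n\,\mathbb Eh_n^2\le4G$, and that
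$$nh_n^2\le b+H+2\log(2/\eta)\le4G$$
with probability at least $1-\eta/2$. Markov's inequality gives $n\chi_n^2\le4G(2v+v^2)/\eta$ with probability at least $1-\eta/2$.

The function $(x,y)\mapsto x\log(1+y/x)$ is jointly concave and nondecreasing in each variable. Thus Lemma 2(ii) gives, with probability at least $1-\eta$,
$$n\mathcal E_n\le12G\log\Big(1+\frac{2v+v^2}\eta\Big)\le24G\log(1+v/\eta).$$
Jensen's inequality likewise gives $n\,\mathbb E\mathcal E_n\le24H\log(1+v)$ when $\ell=0$. The choice between these bounds and (4) is deterministic, so (a) and (b) follow.

**Step 3: the sharp constant.** Under the hypotheses of (c), $\mathbb Ef_\theta=1$. Each chi-square divergence is then the integral of $\omega(x)=x-2+1/x$ at the likelihood ratio. Comparing second derivatives on $[e^{-\kappa},e^\kappa]$ gives
$$\varphi\le\frac{e^\kappa}2\,\omega,\qquad\omega\le\frac{2e^{2\kappa}}{\beta(1-\beta)}\,g_\beta.$$
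Apply Lemma 1 with $s=0$ and $\beta=\sqrt H/(\sqrt b+\sqrt H)$. Then
$$k\bar V\le2e^{2\kappa}\Big(\frac b{1-\beta}+\frac H\beta\Big)=2e^{2\kappa}(\sqrt b+\sqrt H)^2.$$
Lemma 3 now gives
$$k\,\mathbb E\mathcal E_n\le e^{2\kappa}(b+\sqrt{bH})+\frac{e^\kappa(e^\kappa-1)b}6\le e^{3\kappa}(b+\sqrt{bH}).\qquad∎$$

### A.4 Proof of Corollary 2

Condition the prior on $A_r\cup U$, and let $\mathcal E_n'$ be the resulting predictive risk. Definition 1 holds with $s_0=1/(n+1)$. Partition $A_r$ using its $\rho$-cover, and take $U$ as one further cell. Definition 2 then holds with $s=2/(n+1)$. Theorem 2 therefore applies to $\mathcal E_n'$ with the stated parameters.

The original posterior is a convex combination of this posterior and a law outside $A_r$, where $K\le\alpha(r)$. Convexity of KL gives $\mathcal E_n\le\max\{\alpha(r),\mathcal E_n'\}$. ∎

### A.5 Proof of Theorem 3

All implied constants are universal.

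**The Poisson limit.** Fix the parameters in Section 4.1 and let $n\to\infty$. If $a\ge e^{-M}$, the two-sided ratio bound holds for large $n$. The token counts converge jointly to independent Poisson($\mu$) variables.

The limiting likelihood factorizes over blocks. In a block with counts $J_1,\ldots,J_N$, competitor $t$ has limiting posterior weight
$$w_t=\frac{\Lambda(J_t)}{N/(e^{b_0}-1)+\sum_{t'}\Lambda(J_{t'})},\qquad\Lambda(j)=e^{(1-a)\mu}a^j.$$
We have $\mathcal E_n=\int\varphi(\hat f_n)\,dP^\star$. Dropping the nonnegative term for response $0$ bounds $n\mathcal E_n$ from below by a variable that converges in law to $W$. Here $W$ is a sum of $m$ independent copies of
$$\mu\sum_t\varphi\big(1-(1-a)w_t\big).$$
By the portmanteau theorem, it suffices to prove $\Pr\{W\gtrsim\Psi(\eta)\}\ge2\eta$ for (a), and $\mathbb EW\gtrsim\Psi(1)$ for (b). We will use
$$1-(1-a)w\le a+(1-w),\qquad\varphi(y)\ge\tfrac12\log(1/y)\quad(0<y\le1/5).\tag{5}$$

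**Lemma 4 (One block).** Let $b,H\ge16$ and $M\ge3$, and define
$$v=\sqrt{e^Mb/H},\qquad\tau=\tfrac1{24}\min\{v,e^{M/2},e^b\}.$$
Suppose $e^{-H/7}\le\lambda\le\min\{1,\tau\}/64$. For $m=1$, $\mu=H$, $a=e^{-M}$ and $b_0=b$, there is $N$ with $N+1\le e^H$ such that
$$\Pr\Big\{W\ge\frac H6\min\{M,\log(\tau/\lambda)\}\Big\}\ge\lambda/2.$$

*Proof.* Put $\nu=aH$. Let $\mathsf p$ and $\mathsf q$ be the Poisson laws with means $H$ and $\nu$, so that $\Lambda=\mathsf q/\mathsf p$. We first find an integer $0\le j\le H/2$ such that
$$\mathsf q(j)\ge\tau\big(\mathsf q(>j)+e^{-b}\big).\tag{6}$$

If $\nu<16/b$, take $j=0$. Then $\mathsf q(0)\ge1/e$ and $\mathsf q(>0)\le\nu\le4/v$. Since $8e<24$, (6) follows.

Otherwise, put $b'=\min\{b,H\}$, and let
$$i=j+1=\Big\lceil\nu+\tfrac14\sqrt{\nu b'}\Big\rceil,\qquad x=\frac{i-\nu}{\sqrt\nu}.$$
Then $j\le H/2$ and $\sqrt{b'}/4\le x\le\sqrt b/2$. Comparison with a geometric series gives
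$$\mathsf q(>j)\le S:=\frac{\mathsf q(i)}{1-\nu/i}=\frac{\sqrt\nu}{x}\,\mathsf q(j).$$
The bounds $i!\le e\sqrt i\,(i/e)^i$ and $i\log(i/\nu)-i+\nu\le x^2$ give $S\ge e^{-1-x^2}/x\ge e^{-b}$. Therefore
$$\frac{\mathsf q(j)}{\mathsf q(>j)+e^{-b}}\ge\frac x{2\sqrt\nu}\ge\frac18\min\{v,e^{M/2}\},$$
which proves (6).

Since $j\le H/2$, we have $\mathsf p(j)\ge e^{-H}$ and $\mathsf p(\le j)\le2\mathsf p(j)$. Chernoff's bound also gives $\mathsf p(j)\le e^{-H/7}$. Choose $N=\lceil\lambda/\mathsf p(j)\rceil$. Then $\lambda\le N\mathsf p(j)\le2\lambda$ and $N+1\le e^H$.

Let $F_t$ be the event that $J_t=j$, all other counts exceed $j$, and
$$\sum_{t'\ne t}\Lambda(J_{t'})\mathbf 1\{J_{t'}>j\}\le4N\mathsf q(>j).$$
Independence, a union bound and Markov's inequality give
$$\Pr(F_t)\ge\mathsf p(j)(1-4\lambda-1/4)\ge\mathsf p(j)/2.$$
These events are disjoint, so their union has probability at least $\lambda/2$. On $F_t$, (6) gives
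$$1-w_t\le\frac{2Ne^{-b}+4N\mathsf q(>j)}{\Lambda(j)}\le\frac{8\lambda}\tau.$$
As $e^{-M}+8\lambda/\tau<1/5$, (5) yields
$$W\ge\frac H2\min\Big\{M-\log2,\ \log\frac\tau{16\lambda}\Big\}\ge\frac H6\min\Big\{M,\ \log\frac\tau\lambda\Big\}.\qquad∎$$

It suffices to attain the two summands of $\Psi$ in separate models, and then choose the model for the larger one.

**The summand $b$.** Take $m=N=1$, $b_0=b$, $a=1/e$ and $\mu=b/4$. With probability at least $1/2$, we have $J_1\le b/2$. The competitor's posterior odds are then at least $(e^b-1)e^{-b/2}\ge1$, so $W\gtrsim b$.

**Proof of (b).** Apply Lemma 4 with $\lambda=\min\{1,\tau\}/64$. This is admissible for $H\ge200$, because
$$\lambda\ge\frac1{1536\sqrt H}\ge e^{-H/7}.\tag{7}$$
For $\tau\le1$, we obtain $\mathbb EW\gtrsim H\tau$. For $\tau>1$, we obtain $\mathbb EW\gtrsim H\min\{M,\log(64\tau)\}$. Since $\log(1+\tau)\le M$, both cases give
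$$\mathbb EW\gtrsim H\log(1+\tau)\gtrsim H\min\{M,b,\log(1+v)\}.$$
This is the second summand of $\Psi(1)$.

**Proof of (a).** The hypothesis is $\eta\le bv$. Replacing $H$ by $10^{-14}H$ shrinks the model class and decreases $\Psi$ by at most a constant factor. For sufficiently large $C_0$, we may therefore assume $\eta\le10^{-7}bv$ and $H\ge200$.

*Case 1: $\ell\ge H/7$.* Take $m=N=1$, $b_0=b$, $a=e^{-M}$ and $\mu=\ell-\log2$. The event $J_1=0$ has probability $2\eta$. On it, the competitor's odds are $(e^b-1)e^{(1-a)\mu}\ge e^{(b+\ell)/2}$. By (5), $W\gtrsim\ell\min\{M,b+\ell\}$, which suffices.

In the remaining cases, $\ell<H/7$, and the second summand of $\Psi(\eta)$ is at most
$$2H\min\{M,\ b+\ell,\ \log(1+v/\eta)\}.\tag{8}$$

*Case 2: $\eta\le\tau/256$.* Apply Lemma 4 with $\lambda=4\eta$. Its conclusion matches (8), because
$$\log\frac\tau{4\eta}\ge\frac13\log\Big(1+\frac{24\tau}\eta\Big)\ge\frac13\min\{M/2,\ b+\ell,\ \log(1+v/\eta)\}.$$

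*Case 3: $\eta>\tau/256$.* Here $24\tau<6144\eta<1$. Hence $\tau=v/24$, $v<1$ and $b<H$. Use $m=\lceil10^4\eta/v\rceil\le2\cdot10^4\eta/v$ blocks, so that $H/m\ge b/m\ge200$.

Build each block by Lemma 4 with parameters $(b/m,H/m,M)$. These leave $v$ and $\tau$ unchanged. The choice $\lambda=v/1536$ is admissible by (7), applied with $H/m$. The product model has at most $e^H$ concepts and target mass $e^{-b}$.

With probability at least $1-e^{-m\lambda/2}\ge1-e^{-3\eta}\ge2\eta$, some block contributes at least $H/(2m)\gtrsim Hv/\eta$ to $W$. This matches (8).

**Proof of (c).** Use Section 4.2 with $N=\lfloor e^H\rfloor-1$, and put $h=\log N\in[H-1,H]$. For fixed $t$, the model belongs to $\mathcal M(b,H,\kappa)$ when $n$ is large.

By the central limit theorem, the likelihood ratios converge jointly to $\Lambda_j=e^{\sqrt2tg_j-t^2}$, where the $g_j$ are independent standard Gaussians. Define
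$$Z(t)=e^{-b}+\frac{1-e^{-b}}N\sum_j\Lambda_j,\qquad w_j=\frac{(1-e^{-b})\Lambda_j}{NZ(t)},\qquad D(t)=-\mathbb E\log Z(t).$$
A Taylor expansion of $\varphi$ and bounded convergence give $n\,\mathbb E\mathcal E_n\to t^2\,\mathbb E\sum_jw_j^2$. Gaussian integration by parts gives
$$D'(t)=\mathbb E\sum_jw_j(2t-\sqrt2g_j)=2t\,\mathbb E\sum_jw_j^2.$$
Consequently,
$$n\,\mathbb E\mathcal E_n\longrightarrow tD'(t)/2.\tag{9}$$

Let $\zeta=1-b^{-1/4}$, $t_0=\sqrt h+\zeta\sqrt b$ and $t_1=\sqrt h+\sqrt b$. With $\beta=\sqrt h/t_1$,
$$\mathbb EZ(t_1)^\beta\le e^{-\beta b}+N^{1-\beta}e^{-\beta(1-\beta)t_1^2}=2e^{-\beta b}.$$
Jensen's inequality gives
$$D(t_1)\ge b-\beta^{-1}\log2\ge b-1-\sqrt b.\tag{10}$$

We next show that, with $\xi=\zeta\sqrt b+\sqrt{\log b}$,
$$D(t_0)\le\xi^2+O(\sqrt b)=\zeta^2b+O(\sqrt{b\log b}).\tag{11}$$
If $h\le\log b$, concavity of the logarithm gives $D(t_0)\le t_0^2+1\le\xi^2+1$.

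Otherwise, put $u=\sqrt{h-\log b}$ and $x=t_0-u\in[0,\xi]$. At $t=t_0$, consider
$$X=\frac1N\sum_j\Lambda_j\mathbf 1\{g_j\le\sqrt2u\}.$$
Then $\mathbb EX=\Pr\{g_1\ge\sqrt2x\}\gtrsim e^{-x^2}/(1+x)$. Each truncated $\Lambda_j$ is at most $e^{u^2-x^2}=Ne^{-x^2}/b$, so $\operatorname{Var}X\le e^{-x^2}\,\mathbb EX/b$. Chebyshev's inequality gives $\Pr\{X<\mathbb EX/2\}=O(b^{-1/2})$.

Outside this event, $-\log Z(t_0)\le x^2+O(\log b)$. On it, $-\log Z(t_0)\le b$. This proves (11).

By (10), (11) and the mean value theorem, some $t\in(t_0,t_1)$ satisfies
$$D'(t)\ge2\sqrt b-O(b^{1/4}\sqrt{\log b}).$$
Also $t\ge\zeta(\sqrt H+\sqrt b-1)$. The limit in (9) is therefore at least
$$\big(1-O(b^{-1/4}\sqrt{\log b})\big)(b+\sqrt{bH}),$$
which proves (c) for sufficiently large $C_0$. ∎
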